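# Explore Only the Worst Arms: The Minimax Cost of Online Clustering of Bandits Under Stochastic Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In online clustering of bandits, a learner serves $u$ users whose preference vectors form $m$ unknown clusters at mutual distance at least $\gamma$. Each round offers $K$ independent arms in $\mathbb R^d$, whose second-moment matrix has minimum eigenvalue at least $\lambda_x$. Li, Liu, Dai and Lui (2025) showed that uniform exploration finds the clusters at a regret of $\widetilde O(d/(\gamma^2\lambda_x))$ per user if $\gamma$ is known, and $\widetilde O(d/(\gamma^5\lambda_x^2))$ otherwise. We determine how far these bounds can be improved. Up to logarithmic factors, the optimal cost per user is

$$
\Psi=\min\left\{\Big(\frac1{\gamma^2\lambda_x}\Big)^{\frac K{K+1}},\ \frac1{\gamma\,\lambda_x^{K/2}}\right\}.
$$

The exponents thus depend on the number of arms. The lower bound holds for every algorithm, and a larger one holds for algorithms that rely on uniform exploration. The matching upper bound explores only arms in the lowest quantile of predicted reward. We also give an efficient algorithm that pays $\widetilde O(d\Psi)$ per user without knowing $\gamma$, $\lambda_x$ or $m$. For fixed $K$, our bounds determine the minimax regret in all remaining parameters.

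## 1 Introduction

A contextual linear bandit repeatedly asks a learner to choose among arms whose mean rewards are linear in their features. *Online clustering of bandits* (Gentile et al., 2014) considers many users, each with an unknown preference vector, and assumes that few of these vectors are distinct. Regret bounds in this model have two parts. One, of order $\sqrt T$, would be paid even if the clusters were known. The other is the *regret incurred by clustering*, which is proportional to the number of users and dominates when each user makes few visits.

Early bounds on the second part needed a restrictive variance condition on the arms. Wang et al. (2023) weakened it, at a price exponential in $K$. Li et al. (2025) removed it by adding rounds of uniform exploration, and their bounds do not involve $K$. All these bounds grow at least as fast as $\gamma^{-2}$, a dependence that Gentile et al. (2014) already suspected to be an artifact. This leaves a basic question:

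> *When the arms are independent and satisfy only the eigenvalue condition, what does it cost to find out which cluster a user belongs to?*

We answer it from two sides.

**Lower Bound Perspective.** We hide the difference between two clusters in a small fraction of the arms, and make those arms the worst ones. The learner must either play them on purpose or wait for a round that offers nothing else. Balancing the two options gives the exponent $K/(K+1)$.

**Algorithmic Perspective.** With independent arms, an arm that is not among the very worst is sometimes the best one on offer, and is then sampled for free. Forced exploration is needed only in the lower tail of the predicted rewards.

**Main contributions.**

- Every algorithm has regret $\Omega(\min\{\sqrt{uT},u\Psi\})$, with an absolute constant (Theorem 1). Uniform exploration cannot attain this rate in general (Theorem 2).
- The algorithm `TailEW` has clustering cost $\widetilde O(u\Psi)$ (Theorem 3). For fixed $K$, the minimax regret is $\widetilde\Theta(\sqrt{dmT}+\min\{\sqrt{uT},u\Psi\})$ (Theorem 5).
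- The efficient algorithm `AuditCLUB` has clustering cost $\widetilde O(ud\Psi)$ and needs none of $\gamma,\lambda_x,m$ (Theorem 4).

**Table 1.** Regret incurred by clustering, up to logarithmic factors.

| Algorithm | Requires | Regret incurred by clustering |
|---|---|---|
| CLUB (Gentile et al., 2014) | variance condition | $ud/(\gamma^2\lambda_x)+u/\lambda_x^2$ |
| UniCLUB (Li et al., 2025) | $\gamma,\lambda_x$ known | $ud/(\gamma^2\lambda_x)$ |
| PhaseUniCLUB (Li et al., 2025) | $\lambda_x$ known | $ud/(\gamma^5\lambda_x^2)+(ud/\lambda_x)^{2/3}T^{1/3}$ |
| `AuditCLUB` (Theorem 4) | nothing further | $ud\,\Psi$ |
| `TailEW` (Theorem 3) | $\gamma,\lambda_x,m$ known; exponential time | $u\Psi$ |
| Lower bound (Theorem 1) | any algorithm | $u\Psi$ |

Section 2 reviews earlier work. Section 3 gives the model and algorithms, Section 4 the hard instances, and Section 5 the theorems. All proofs are in the appendices.

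## 2 Related Work

The closest work is Li et al. (2025), whose stochastic context setting we adopt. It builds on the algorithms of Gentile et al. (2014) and Li et al. (2019). Gentile et al. (2014) and Wang et al. (2023) obtain diversity without exploration by considering the least informative of the $K$ arms, an idea that also gives one branch of our Lemma 3. Banerjee et al. (2023) obtain it from the curvature of the action set. Y. Ma et al. (2026) study nonparametric bandits with $K$ independent candidates. After a uniform exploration phase, they cluster users by the distribution of the best candidate.

Without separation, Lee et al. (2023) and Lu and Zhang (2026) determine the regret of tabular bandits with clustered contexts, where a $\sqrt{uT}$ term is unavoidable. Both sample at several accuracy levels, as our audits do. We identify the horizon at which separation stops this term from growing.

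Arms that are informative but suboptimal underlie the example of Lattimore and Szepesvári (2017), and the regret–inference tradeoffs of Simchi-Levi and Wang (2023) and W. Ma et al. (2026). In our setting such an arm cannot be kept suboptimal in every round, and this changes the rate.

Our algorithms use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), in its optimal-design form (Foster et al., 2021), together with standard online regression (Kivinen and Warmuth, 1999; Hazan et al., 2007). To our knowledge, the rate $\Psi$ and the tail exploration rule are new.

## 3 Stochastic Context Setting

### 3.1 Problem Setting

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and write $\|v\|_A^2=v^\top Av$. Throughout, $K,d\ge2$. User $i\in[u]$ has an unknown vector $\theta_i\in\mathbb B$. In round $t\le T$, the learner sees a user $i_t$ and arms $x_{t,1},\dots,x_{t,K}$. It plays one of them, denoted $x_t$, and receives $r_t\in[-1,1]$ with conditional mean $x_t^\top\theta_{i_t}$. The horizon $T$ is known, and the regret is

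$$R(T)=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta_{i_t}-x_t^\top\theta_{i_t}\Big).$$

We use the assumptions of Li et al. (2025), with arm norms bounded by one.

**Assumption 1 (Uniform users).** The user $i_t$ is uniform on $[u]$ and independent of the past.

**Assumption 2 (Separated clusters).** The $\theta_i$ take at most $m\le u$ values, and distinct values are at distance at least $\gamma\in(0,1]$.

**Assumption 3 (Diverse contexts).** The arms are drawn independently of each other, of $i_t$ and of the past from an unknown distribution $P$ on $\mathbb B$, with $\mathbb E_{X\sim P}[XX^\top]\succeq\lambda_xI$ and $\lambda_x>0$.

Taking traces gives $\lambda_x\le1/d$. Put $\kappa=\min\{K,d\}$ and $\iota=c_0\log(2uT)$, where $c_0$ is a sufficiently large absolute constant. The notation $\widetilde O$ hides powers of $\iota$. Fix a maximal $1/T$-separated set $\mathcal N\subset\mathbb B$. It is a $1/T$-net, and $|\mathcal N|\le(3T)^d$.

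### 3.2 The Price of Diversity and Key Techniques

We first explain the rate informally. Suppose that only the worst $p$-fraction of the arms distinguishes two clusters. Assumption 3 allows the squared difference of the two means on such an arm to be as small as $\gamma^2\lambda_x/p$. Classifying a user then takes about $p/(\gamma^2\lambda_x)$ plays of these arms.

The learner can buy these plays at constant regret each. Alternatively, it can wait for rounds in which all $K$ arms are bad. Waiting takes $n=1/(\gamma^2\lambda_xp^{K-1})$ visits, during which an unclassified user can be made to lose $\sqrt n$. The two costs agree at $p=(\gamma^2\lambda_x)^{1/(K+1)}$, while bounded arms force $p\ge\lambda_x$. Direct substitution gives

$$
p_*:=\max\{\lambda_x,(\gamma^2\lambda_x)^{1/(K+1)}\},\qquad
\Psi=(\gamma^2\lambda_xp_*^{K-1})^{-1/2},\qquad
\frac1\gamma\le\Psi\le\frac{p_*}{\gamma^2\lambda_x}.\tag{1}
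$$

The following rule buys the lower tail and waits for everything else. Its inputs are a predictor $w\in\mathbb B$ and an accuracy $\varepsilon\in(0,1]$, both chosen before the arms of round $t$ are seen.

**Algorithm 1: `Tail`$(w,\varepsilon)$.**

1. Put $p=\varepsilon^{1/K}$. If $p\ge1/4$ or $t\le1+d\iota/\varepsilon$, put $\tau=\infty$. Otherwise, let $\tau$ be the smallest number such that at least a $2p$-fraction of the scores $w^\top x_{t',1}$, $t'<t$, are at most $\tau$.
2. Toss a coin with heads probability $p^{K-1}/2$. If it shows heads and $w^\top x_{t,1}<\tau$, play arm 1.
3. Otherwise, put $g_a=\max_bw^\top x_{t,b}-w^\top x_{t,a}$ and $y_a=x_{t,a}/\sqrt{1+g_a/\varepsilon}$. Let $\pi$ be the design for $y_1,\dots,y_K$ given by Fact 1. Give arm $a$ probability $\pi_a/(2+2g_a/\varepsilon)$, and divide the remaining probability evenly among the arms with $g_a=0$. Play an arm from this distribution $q$.

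Step 2 costs $O(\varepsilon)$ regret per round. Lemma 3 shows that the second-moment matrix of the played arm has minimum eigenvalue at least

$$\Lambda(\varepsilon)=\tfrac14\lambda_x\max\{\lambda_x,\varepsilon^{1/K}\}^{K-1}.$$

Uniform exploration at the same cost contributes only $\lambda_x\varepsilon$. The accuracy at which clusters become distinguishable is

$$\varepsilon_*=\max\big\{(\kappa\gamma^2\lambda_x)^{K/(K+1)},\ \sqrt\kappa\,\gamma\lambda_x^{K/2}\big\}\le1 .$$

### 3.3 `TailEW`: Algorithm for Known Parameters

Let $\ell_t(w)=(r_t-x_t^\top w)^2$. Let $\mathcal F$ consist of the maps $f:[u]\to\mathcal N$ that take at most $m$ values, with distinct values at distance at least $\gamma/4$. Put $T_0=\lceil u\kappa\iota/\varepsilon_*^2\rceil$.

**Algorithm 2: `TailEW`.** In round $t$:

1. Give $f\in\mathcal F$ weight $\exp(-\frac18\sum_{t'<t}\ell_{t'}(f(i_{t'})))$. Let $w_t$ be the weighted mean of the vectors $f(i_t)$.
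2. If $u\le md$ or $T\le T_0$, put $\varepsilon=\min\{1,\sqrt{\kappa(u+md)\iota/T}\}$. Otherwise, put $\varepsilon=\varepsilon_*$ for $t\le T_0$ and $\varepsilon=\sqrt{\kappa md\iota/T}$ for $t>T_0$.
3. Play `Tail`$(w_t,\varepsilon)$.

The algorithm never estimates an individual user's vector from that user's data alone. This is why its cost per user has no factor $d$.

### 3.4 `AuditCLUB`: Algorithm for Unknown Parameters

A *learner of accuracy $\varepsilon$* plays `Tail`$(w_t,\varepsilon)$, taking $w_t$ from a fresh copy of Online Newton Step (Fact 3) run on the rounds it serves. It ignores user identities.

For $s\ge0$, put $\varepsilon_s=2^{-s}$ and $n_s=\lceil\kappa d\iota/\varepsilon_s^2\rceil$. A *phase of level $s$* lasts $2un_s$ rounds. To *probe* user $i$ in such a phase is to serve that user with a private learner of accuracy $\varepsilon_s$. With sums over the rounds of the probe, its output is

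$$
\mathcal C_i=\{\theta\in\mathbb B:\|\theta-\hat\theta\|_{I+S}^2\le d\iota\},\qquad S=\sum x_tx_t^\top,\qquad\hat\theta=(I+S)^{-1}\sum r_tx_t .
$$

**Algorithm 3: `AuditCLUB`.** For attempts $b=0,1,\dots$, until round $T$:

1. *Cluster.* Probe every user in a phase of level $b$. Choose an inclusion-maximal family of users with pairwise disjoint sets $\mathcal C_i$. Call them *leaders*, and let $\hat m$ be their number. Put each user $i$ in the group of a leader $c(i)$ whose set meets $\mathcal C_i$.
2. *Audit.* For $s=b+1,b+2,\dots$, run a phase of level $s$ as follows.
   - Sample each user independently with probability $\min\{1,f_s\}$, where $f_s=\frac{\varepsilon_s}{u}\sqrt{T/(\kappa d)}$. Probe the sampled users and the leaders.
   - Serve the remaining users of each group with one shared learner of accuracy $\min\{1,\sqrt{\kappa d\hat m\iota/T}\}$.
   - If the new sets satisfy $\mathcal C_i\cap\mathcal C_{c(i)}=\emptyset$ for some sampled $i$, start the next attempt.

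PhaseUniCLUB keeps exploring on all users, because it cannot know when its clusters are right. `AuditCLUB` checks a shrinking random sample, and returns to the whole population only on evidence of an error. It consists of polynomially many standard convex computations.

## 4 Hard Instances

Let $\gamma\le1/8$ and $\lambda_x\le1/(8d)$. Fix $p\in[\lambda_x,1/2]$ and $\varepsilon\in(0,1/16]$, and put $\gamma'=\max\{\gamma,2\varepsilon\}\le1/8$. For $\sigma\in\{\pm1\}^u$, define

$$\theta_i=\tfrac12e_1+\tfrac12\sigma_i\gamma'e_2 .$$

Rewards take the values $\pm1$. Let $\xi$ be a uniform sign. Independently, let $\zeta$ be uniform on $\{\pm e_3,\dots,\pm e_d\}$, with $\zeta=0$ if $d=2$. There are three types of arm.

| Type | Probability | Feature | Mean reward |
|---|---|---|---|
| ordinary | $1/2$ | $\frac12e_1+\xi\frac{\varepsilon}{\gamma'}e_2+\frac12\zeta$ | $\frac14+\frac12\xi\sigma_i\varepsilon$ |
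| filler | $1/2-p$ | $\frac14e_1$ | $\frac18$ |
| revealing | $p$ | $\sqrt{\lambda_x/p}\;e_2$ | in $[-\frac1{16},\frac1{16}]$ |

All features lie in $\mathbb B$. The second-moment matrix is diagonal, with second entry at least $\lambda_x$ and all other entries at least $1/(8d)$. Hence Assumptions 1–3 hold for every $m\ge2$. Each type beats the types below it by at least $1/16$.

## 5 Theoretical Analysis

**Theorem 1 (Lower bound).** *Let $m\ge2$, $\gamma\le1/8$, $\lambda_x\le1/(8d)$ and $T\ge u$. For every algorithm, there is an instance satisfying Assumptions 1–3 on which*

$$\mathbb E[R(T)]\ge2^{-11}\min\{\sqrt{uT},\ u\Psi\}.$$

*This holds even if the algorithm is given $P$ and the two possible preference vectors.*

**Remark 1.** At $T=\lceil u\Psi^2\rceil$ and $m=2$, the usual leading term $d\sqrt{mT}$ is $O(d\sqrt u\,\Psi)$. It cannot account for the lower bound when $u\gg d^2$, so the theorem constrains the clustering term itself.

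Call a round *uniform* if the algorithm decides, before seeing the arms, to play one uniformly at random. Call a round a *mistake* if its regret is at least $1/16$.

**Theorem 2 (Limits of uniform exploration).** *Under the conditions of Theorem 1, suppose that on every instance an algorithm makes at most $u/(16\gamma^2)$ mistakes in expectation outside its uniform rounds. Then on some instance*

$$\mathbb E[R(T)]\ge2^{-11}\min\Big\{\sqrt{uT},\ \frac u{\gamma^2\lambda_x},\ \frac u{\gamma\lambda_x^{K/2}}\Big\}.$$

*If the algorithm has no uniform rounds, the middle term can be deleted.*

**Remark 2.** UCB on correctly identified clusters makes $\widetilde O(md^2)$ mistakes, so the hypothesis describes the design of UniCLUB when users are numerous. For constant $\gamma$ and long horizons, the cost per user is at least of order $\lambda_x^{-K/2}$ without exploration, and $\lambda_x^{-1}$ with uniform exploration. The next theorem attains $\lambda_x^{-K/(K+1)}$.

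**Theorem 3 (Regret of `TailEW`).** *Under Assumptions 1–3,*

$$\mathbb E[R(T)]=\widetilde O\big(\sqrt{\kappa dmT}+\min\{\sqrt{\kappa uT},\ u\Psi\}\big).$$

**Theorem 4 (Regret of `AuditCLUB`).** *Under Assumptions 1–3, without knowledge of $\gamma$, $\lambda_x$ or $m$,*

$$\mathbb E[R(T)]=\widetilde O\big(\sqrt{\kappa dmT}+ud\,\Psi\big).$$

**Remark 3.** We have $\kappa\le d$ and $\Psi\le1/(\gamma^2\lambda_x)$. Up to logarithms, Theorem 4 is therefore at least as strong as the bound for UniCLUB, which needs $\gamma$. The gain in the exponent matters for small $K$. Once $K\ge2\log_2(1/(\gamma^2\lambda_x))$, we have $\Psi=\Theta(1/(\gamma^2\lambda_x))$.

**Remark 4.** For fixed $K$ and $\lambda_x$, the optimal cost grows as $1/\gamma$ when $\gamma\to0$. This confirms the suspicion of Gentile et al. (2014). However, $\Psi=\lambda_x^{-K}$ at $\gamma=\lambda_x^{K/2}$. Any bound proportional to $\gamma^{-\alpha}$ must thus carry a factor of about $\lambda_x^{-K(1-\alpha/2)}$. So every fixed exponent $\alpha<2$ forces an exponential dependence on $K$.

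**Theorem 5 (Minimax regret).** *Fix $K\ge2$. In addition to the conditions of Theorem 1, let $d\ge3$, $T\ge md^2$ and $m\le(16\gamma)^{-\lfloor(d-1)/2\rfloor}$. Then the minimax expected regret under Assumptions 1–3 is*

$$\widetilde\Theta\left(\sqrt{dmT}+\min\Big\{\sqrt{uT},\ \frac u{(\gamma^2\lambda_x)^{K/(K+1)}},\ \frac u{\gamma\lambda_x^{K/2}}\Big\}\right).$$

The condition on $m$ leaves room for $m$ separated preference vectors.

## 6 Conclusion

With $K$ independent arms, clustering costs $\widetilde\Theta(\Psi)$ per user, and this cost is attained by exploring the arms that look worst. Two questions remain. Our efficient, parameter-free algorithm loses a factor $d$, and we do not know whether it must. Also, for growing $K$ the term $u\Psi$ remains tight, but our $\sqrt T$ terms match only up to a factor $\sqrt\kappa$.

## A Theoretical Analysis of the Hard Instances

We use the following form of Assouad's method.

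**Lemma 1.** *Consider instances $(\theta_i^\sigma)_i$ indexed by $\sigma\in\{\pm1\}^J$. They share an arm distribution and have $\pm1$ rewards with means in $[-\frac12,\frac12]$. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. For a horizon $T'$, let $\bar D$ be the average over $j\in[J]$ and $\sigma$ of*

$$D_j(\sigma)=\mathbb E_\sigma\sum_{t\le T'}\big(x_t^\top(\theta^\sigma_{i_t}-\theta^{\sigma^j}_{i_t})\big)^2 .$$

*Let $E_1,\dots,E_J$ be disjoint events for the user and arms of a round, each of probability at least $\beta$. Suppose that on $E_j$, for every $\sigma$, the regrets of any arm under $\sigma$ and $\sigma^j$ sum to at least $\Delta$. If $\bar D\le3/8$, then the average of $\mathbb E_\sigma R(T')$ over $\sigma$ is at least $JT'\beta\Delta/4$.*

*Proof.* For $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$,

$$\mathrm{KL}\le\chi^2=\frac{(\mu-\mu')^2}{1-\mu'^2}\le\tfrac43(\mu-\mu')^2.$$

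By the chain rule and Pinsker's inequality, the histories under $\sigma$ and $\sigma^j$ have total variation distance $\mathrm{TV}_j(\sigma)\le\sqrt{2D_j(\sigma)/3}$. By Jensen's inequality, these distances average at most $1/2$.

Fix $t$ and $j$. Let $\phi_\sigma\ge0$ be the expected regret of round $t$ on $E_j$ under $\sigma$, as a function of the earlier history. Pointwise, $\phi_\sigma+\phi_{\sigma^j}\ge\beta\Delta$. Hence

$$\mathbb E_\sigma\phi_\sigma+\mathbb E_{\sigma^j}\phi_{\sigma^j}\ge\beta\Delta\,(1-\mathrm{TV}_j(\sigma)).$$

Average over $\sigma$ and sum over $j$ and $t$. ∎

**Lemma 2.** *Assume the conditions of Theorem 1. Let $p\in[\lambda_x,\frac12]$ and $8\le\Phi\le(\gamma^2\lambda_xp^{K-1})^{-1/2}$. Put*

$$T'=\min\{T,\lfloor u\Phi^2/8\rfloor\},\qquad n=T'/u\ge1,\qquad\varepsilon=1/(16\sqrt n),$$

*and use the instances of Section 4. Let $W$ be the expected number of rounds $t\le T'$ in which a revealing arm is played although another type is offered, averaged over $\sigma$. If $W\le up/(8\gamma^2\lambda_x)$, then the average regret is at least $2^{-11}\min\{\sqrt{uT},u\Phi\}$.*

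*Proof.* Let $E_i$ be the event that user $i$ arrives and the first two arms are ordinary with opposite signs $\xi$. It has probability $1/(8u)$. On $E_i$, an ordinary arm has regret $\varepsilon$ under one of the two values of $\sigma_i$. Any other arm has regret at least $1/16\ge\varepsilon$. So we may take $\Delta=\varepsilon$.

Flipping $\sigma_i$ changes user $i$'s mean at $x$ by $\gamma'|x^\top e_2|$. If $\gamma'=2\varepsilon$, then $\bar D\le4n\varepsilon^2=1/64$. Otherwise $\gamma'=\gamma$. All $K$ arms are revealing with probability $p^K$, so

$$\bar D\le n\varepsilon^2+\frac{\gamma^2\lambda_x}p\Big(np^K+\frac Wu\Big)\le\frac1{256}+\frac18+\frac18<\frac38 .$$

Lemma 1 gives average regret at least $T'\varepsilon/32=u\sqrt n/512$. Finally, $n\ge\min\{T/u,\Phi^2/16\}$. ∎

**Proof of Theorem 1.** Take $p=\min\{p_*,1/2\}\ge p_*/2$ and $\Phi=\Psi$, which is allowed by (1). If the hypothesis on $W$ holds, Lemma 2 applies. Otherwise (1) gives $W>u\Psi/16$. Each round counted by $W$ is a mistake, so the average regret is at least $u\Psi/256$. In both cases some $\sigma$ attains the average. ∎

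**Proof of Theorem 2.** Take $p=\lambda_x$ and $\Phi=\gamma^{-1}\lambda_x^{-K/2}$. Let $U$ be the expected number of uniform rounds up to $T'$, averaged over $\sigma$. A uniform round plays a revealing arm with probability $\lambda_x$, so

$$W\le\lambda_xU+u/(16\gamma^2).$$

If $U\le u/(16\gamma^2\lambda_x)$, and in particular if $U=0$, Lemma 2 applies. Otherwise, note that in a uniform round, with probability $1/4$, the played arm is not ordinary while the cyclically next arm is. The average regret is then at least $U/64>2^{-10}u/(\gamma^2\lambda_x)$. ∎

**Proof of Theorem 5.** Given Theorems 1 and 3, it remains to prove a lower bound of $\Omega(\sqrt{dmT})$. This is the standard hypercube argument, adapted to Assumptions 2 and 3.

Put $k=\lfloor(d-1)/2\rfloor\ge d/4$. By a volume argument, the ball of radius $1/16$ in the last $k$ coordinates contains $\gamma$-separated points $a_1,\dots,a_m$. Split the users into $m$ clusters of size at least $u/(2m)$. Give cluster $j$ the vector

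$$\tfrac12e_1+a_j+\varepsilon\sum_{l=1}^k\sigma_{jl}e_{l+1},\qquad\varepsilon=\tfrac1{16}\sqrt{mk/T}\le\tfrac1{16\sqrt k}.$$

There are three types of arm:

- With probability $1/(2K)$, it is a *test arm* $\frac12(e_1+e_{l+1})$, with $l$ uniform on $[k]$.
- With probability $1/4$, it is uniform on $\{e_2,\dots,e_d\}$.
- Otherwise, it is the *default arm* $\frac12e_1$. This has probability at least $1/2$.

The last two types give second moment at least $I/(8d)$. The means of the three types are $\frac14\pm\frac\varepsilon2$, at most $\frac1{16}$ in absolute value, and $\frac14$.

Let $E_{jl}$ be the event that the user is in cluster $j$, exactly one test arm is offered, its index is $l$, and a default arm is offered. Its probability is at least

$$\frac1{2m}\cdot\frac1{2k}\cdot\frac12\Big(1-\frac1{2K}\Big)^{K-2}\ge\frac1{16mk}.$$

We may take $\Delta=\varepsilon/2$. Also $\sum_{j,l}D_{jl}(\sigma)\le4\varepsilon^2T$, so $\bar D\le1/64$. Lemma 1 gives regret at least $T\varepsilon/128=2^{-11}\sqrt{mkT}$. ∎

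## B Theoretical Analysis of `Tail`

Let $\mathbb E_t$ denote expectation given the past and $i_t$, but not the arms of round $t$. Define

$$z_t=\mathbb E_t[x_t],\qquad\Sigma_t=\mathbb E_t[x_tx_t^\top],\qquad V(\theta)=\mathbb E\max_{a\le K}X_a^\top\theta,$$

where $X_1,\dots,X_K$ are independent draws from $P$. Then $z_t^\top\theta\le V(\theta)$ for all $\theta$. The conditional regret of round $t$ is $V(\theta_{i_t})-z_t^\top\theta_{i_t}$.

Let $\hat P_n$ be the empirical distribution of $x_{1,1},\dots,x_{n,1}$. Let $\mathcal Q_t$ be the event that

$$|\hat P_n(H)-P(H)|\le\tfrac12\max\{P(H),d\iota/n\}$$

for all $4d\iota\le n\le t$ and all open or closed half-spaces $H$. By Fact 2 and a union bound, $\Pr(\mathcal Q_T^c)\le(2uT)^{-2}$. The rounds in which $\mathcal Q_{t-1}$ fails contribute $O(1)$ expected regret in total. We omit them from all regret sums below.

**Lemma 3.** *Suppose that round $t$ uses `Tail`$(w,\varepsilon)$ and that $\mathcal Q_{t-1}$ holds. Then $\Sigma_t\succeq\Lambda(\varepsilon)I$. If also $t>1+d\iota/\varepsilon$, then for all $\theta$ with $\|\theta\|\le3$,*

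$$V(\theta)-z_t^\top\theta\le14\varepsilon+\frac{4\kappa}\varepsilon\|w-\theta\|_{\Sigma_t}^2 .$$

*Proof.* **The threshold.** If $\tau$ is finite, then $d\iota/(t-1)\le\varepsilon\le p$, and

$$\hat P_{t-1}(w^\top X<\tau)<2p\le\hat P_{t-1}(w^\top X\le\tau).$$

The event $\mathcal Q_{t-1}$ then gives

$$P(w^\top X\le\tau)\ge p,\qquad P(w^\top X<\tau)\le4p.\tag{2}$$

If $\tau=\infty$, the first inequality is trivial. The second is trivial when $p\ge1/4$.

**Diversity.** Fix a unit vector $v$ and put $Y(x)=(v^\top x)^2\in[0,1]$. Step 2 contributes $\frac12p^{K-1}\mathbb E[Y(X)\mathbf 1\{w^\top X<\tau\}]$ to $v^\top\Sigma_tv$.

Now suppose that arm $a$ has score at least $\tau$. By independence and (2), all other scores are at most $\tau$ with probability at least $p^{K-1}$. In that case $g_a=0$, so $q_a\ge1/(2K)$. The coin shows tails with probability at least $1/2$. Summing over $a$, Step 3 contributes at least $\frac14p^{K-1}\mathbb E[Y(X)\mathbf 1\{w^\top X\ge\tau\}]$. Together the two steps give $v^\top\Sigma_tv\ge\frac14p^{K-1}\lambda_x$.

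Moreover, $Y(x_t)\ge\prod_aY(x_{t,a})$, so $v^\top\Sigma_tv\ge\lambda_x^K$. This proves the first claim.

**Regret.** Fix the arms, and put $v=\theta-w$ and $Q=\sum_aq_a(x_{t,a}^\top v)^2$. By construction, $\sum_aq_ag_a\le\varepsilon/2$ and $Q\ge\frac12\sum_a\pi_a(y_a^\top v)^2$. For every arm $b$, Fact 1 gives

$$|x_{t,b}^\top v|\le2\sqrt{(\varepsilon+g_b)\,\kappa Q/\varepsilon}\le\varepsilon+g_b+\kappa Q/\varepsilon .$$

Using $\sqrt Q\le\varepsilon/2+Q/(2\varepsilon)$, we obtain

$$x_{t,b}^\top\theta-\sum_aq_ax_{t,a}^\top\theta\le-g_b+\frac\varepsilon2+|x_{t,b}^\top v|+\sqrt Q\le2\varepsilon+\frac{2\kappa Q}\varepsilon .$$

By (2), Step 2 plays with probability at most $\frac12p^{K-1}\cdot4p=2\varepsilon$, and it loses at most $6$. Given any arms, Step 3 is reached with probability at least $1/2$. Hence $\mathbb E_tQ\le2\|v\|^2_{\Sigma_t}$, and the second claim follows. ∎

There are at most $2d\iota/\varepsilon$ rounds with $t\le1+d\iota/\varepsilon$. Let $\mathcal T$ be any set of rounds that use accuracy $\varepsilon$ and satisfy $\mathcal Q_{t-1}$. For all vectors $\phi_t$ of norm at most $3$, Lemma 3 gives the pathwise bound

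$$\sum_{t\in\mathcal T}\big(V(\phi_t)-z_t^\top\phi_t\big)\le14\varepsilon|\mathcal T|+\frac{4\kappa}\varepsilon\sum_{t\in\mathcal T}\|w_t-\phi_t\|_{\Sigma_t}^2+\frac{12d\iota}\varepsilon .\tag{3}$$

**Lemma 4.** *For $\varepsilon\le\varepsilon_*$, we have $\varepsilon\varepsilon_*\le4\kappa\gamma^2\Lambda(\varepsilon)$. Also, $\kappa/\varepsilon_*\le2\Psi\sqrt{\log_2(2\Psi)}$.*

*Proof.* The number $\varepsilon_*^2$ equals either $\kappa\gamma^2\lambda_x\varepsilon_*^{(K-1)/K}$ or $\kappa\gamma^2\lambda_x^K$. This proves the first claim at $\varepsilon=\varepsilon_*$. It extends to smaller $\varepsilon$ because $\Lambda(\varepsilon)/\varepsilon$ is nonincreasing.

If $\Psi=(\gamma^2\lambda_x)^{-K/(K+1)}$, then $\kappa/\varepsilon_*\le\kappa^{1/(K+1)}\Psi\le2\Psi$. Otherwise $\Psi=\gamma^{-1}\lambda_x^{-K/2}\ge2^{K/2}$, and $\kappa/\varepsilon_*\le\sqrt K\,\Psi\le\Psi\sqrt{2\log_2\Psi}$. ∎

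If $\Psi>T$, a regret bound of $O(u\Psi)$ is trivial. We may therefore replace $\kappa/\varepsilon_*$ by $\widetilde O(\Psi)$ in regret bounds.

**Lemma 5.** *If $w\in\mathbb B$ is determined by the past and $i_t$, then*

$$\mathbb E_t[\ell_t(w)-\ell_t(\theta_{i_t})]=\|w-\theta_{i_t}\|_{\Sigma_t}^2,\qquad
\mathbb E_t\,e^{-[\ell_t(w)-\ell_t(\theta_{i_t})]/8}\le1-\tfrac1{16}\|w-\theta_{i_t}\|_{\Sigma_t}^2 .$$

*Proof.* Put $\Delta=x_t^\top(w-\theta_{i_t})\in[-2,2]$ and $\eta=r_t-x_t^\top\theta_{i_t}$. The loss difference is $\Delta^2-2\Delta\eta$, which gives the identity. Given $x_t$, Hoeffding's lemma bounds the exponential moment by $e^{-\Delta^2/8+\Delta^2/32}\le1-\Delta^2/16$. ∎

## C Theoretical Analysis of `TailEW`

Define

$$M_t(f)=\exp\Big(-\frac18\sum_{t'\le t}\big[\ell_{t'}(f(i_{t'}))-\ell_{t'}(\theta_{i_{t'}})\big]\Big),\qquad Z_t=\sum_{f\in\mathcal F}M_t(f).$$

Since $|\mathcal F|\le|\mathcal N|^mm^u$, we have $\log Z_0=O((u+md)\iota)$.

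**Lemma 6.** *For $0\le t_0<T$, we have $\sum_{t>t_0}\mathbb E\|w_t-\theta_{i_t}\|_{\Sigma_t}^2\le8\,\mathbb E\log Z_{t_0}+4$.*

*Proof.* The function $y\mapsto e^{-y^2/8}$ is concave on $[-2,2]$. Jensen's inequality gives

$$\ell_t(w_t)-\ell_t(\theta_{i_t})\le8\log(Z_{t-1}/Z_t).$$

Round each cluster vector to a nearest point of $\mathcal N$. Distinct rounded values are at distance at least $\max\{\gamma-2/T,1/T\}\ge\gamma/4$, so the resulting map belongs to $\mathcal F$. Rounding changes each loss by at most $4/T$, so $\log Z_T\ge-1/2$. Sum the display over $t>t_0$ and apply Lemma 5. ∎

The next lemma shows that the first $T_0$ rounds remove the term $u$ from the potential.

**Lemma 7.** *If $u>md$ and $T>T_0$, then $\mathbb E\log Z_{T_0}=O(md\iota)$.*

*Proof.* Put $\Lambda=\Lambda(\varepsilon_*)$. Apply Lemmas 3 and 5, and average over the uniform user. For $t\le T_0$ this gives

$$\mathbb E[M_t(f)\mathbf 1_{\mathcal Q_t}]\le\exp\Big(-\frac\Lambda{16u}\sum_i\|f(i)-\theta_i\|^2\Big)\,\mathbb E[M_{t-1}(f)\mathbf 1_{\mathcal Q_{t-1}}].$$

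Group the maps $f$ by their range $A$. There are at most $|\mathcal N|^m$ ranges. For each $i$, at most one point of $A$ lies at distance less than $\gamma/8$ from $\theta_i$. Therefore

$$\mathbb E[Z_{T_0}\mathbf 1_{\mathcal Q_{T_0}}]\le\sum_A\prod_{i=1}^u\sum_{a\in A}e^{-\Lambda T_0\|a-\theta_i\|^2/(16u)}\le|\mathcal N|^m\Big(1+me^{-\Lambda T_0\gamma^2/(1024u)}\Big)^u .$$

By Lemma 4, $\Lambda T_0\gamma^2/u\ge\iota/4\ge1024\log(um)$. The right side is thus at most $e|\mathcal N|^m$.

We always have $\log Z_{T_0}\le\log|\mathcal F|+T/2$. By Jensen's inequality,

$$\mathbb E\log Z_{T_0}\le\log(1+e|\mathcal N|^m)+\frac{\log|\mathcal F|+T/2}{(2uT)^2}=O(md\iota).\qquad∎$$

**Proof of Theorem 3.** We show that

$$\mathbb E[R(T)]=O\big(\sqrt{\kappa mdT\iota}+\min\{\sqrt{\kappa uT\iota},\ u\kappa\iota/\varepsilon_*\}\big).\tag{4}$$

The theorem then follows from Lemma 4.

Suppose first that $u\le md$ or $T\le T_0$. Inequality (3) and Lemma 6 give regret $O(\sqrt{\kappa(u+md)T\iota})$; if $\varepsilon=1$, this bound is trivial. When $u\le md$, it is absorbed by the first term of (4). When $T\le T_0$, we have $\sqrt{\kappa uT\iota}=O(u\kappa\iota/\varepsilon_*)$, so (4) holds again.

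Otherwise, by (3) and Lemma 6, the first $T_0$ rounds cost

$$O(\varepsilon_*T_0+\kappa u\iota/\varepsilon_*)=O(u\kappa\iota/\varepsilon_*).$$

Here $u\kappa\iota/\varepsilon_*\le\sqrt{\kappa uT\iota}$, because $T>T_0$. The later rounds use $\varepsilon=\sqrt{\kappa md\iota/T}\le\varepsilon_*$. By (3) and Lemmas 6 and 7, they cost $O(\varepsilon T+\kappa md\iota/\varepsilon)=O(\sqrt{\kappa mdT\iota})$. ∎

## D Theoretical Analysis of `AuditCLUB`

For a user $c$, let $z_c^*$ be the mean feature of the arm that is best for $\theta_c$, with ties broken by index. Put

$$\rho(i,c)=V(\theta_i)-z_c^{*\top}\theta_i\ge0.$$

This is the regret per visit of treating $i$ as $c$. It vanishes when $\theta_i=\theta_c$.

**Lemma 8.** *Suppose that during a phase of $T'$ rounds, a learner of accuracy $\varepsilon$ serves a nonempty set $G$ of users, fixed at the start of the phase. For every user $c$, its expected regret given that start is at most*

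$$\frac{T'}u\sum_{i\in G}\big(14\varepsilon+\rho(i,c)\big)+O(\kappa d\iota/\varepsilon).$$

*In particular, a probe of level $s$ costs $O(\kappa d\iota/\varepsilon_s)$.*

*Proof.* Let $\bar\theta$ be the mean of $\theta_i$ over $G$. Given the past and $i_t\in G$, the user is uniform on $G$ and independent of the played arm. Hence the reward has conditional mean $x_t^\top\bar\theta$, and the conditional regret is

$$\Big[\frac1{|G|}\sum_{i\in G}V(\theta_i)-V(\bar\theta)\Big]+\big[V(\bar\theta)-z_t^\top\bar\theta\big].$$

Since $V(\bar\theta)\ge z_c^{*\top}\bar\theta$, the first bracket is at most the mean of $\rho(i,c)$ over $G$.

For the second bracket, apply (3) with $\phi_t=\bar\theta$. Summing over the served rounds, Fact 3 gives

$$\mathbb E\sum\|w_t-\bar\theta\|^2_{\Sigma_t}=\mathbb E\sum[\ell_t(w_t)-\ell_t(\bar\theta)]\le d\iota.$$

The expected number of served rounds is $T'|G|/u$, which proves the bound. For a probe, take $G=\{i\}$, $c=i$ and $T'\le2un_s$. ∎

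Consider a completed probe of user $i$ at level $s$, consisting of $n$ rounds. Put $\bar S=\sum\Sigma_t$, with sums taken over those rounds. Call the probe *good* if:

1. $n\ge n_s$;
2. $\theta_i\in\mathcal C_i$;
3. $\|v\|_{\bar S}^2\le2\|v\|_S^2+d\iota$ for all $v\in\mathbb B$;
4. $\sum\|w_t-\theta_i\|_{\Sigma_t}^2\le d\iota$.

**Lemma 9.** *With probability at least $1-1/T$, all completed probes are good.*

*Proof.* There are at most $uT$ probes. It suffices to show that each condition fails with probability at most $\delta=(2uT)^{-3}$, given the start of the phase.

Condition 1 is a Chernoff bound, since $n$ is binomial with mean $2n_s\ge2\iota$. Condition 2 is Fact 4.

For condition 3, fix $v\in\mathcal N$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum(\frac12\|v\|^2_{\Sigma_t}-(x_t^\top v)^2)$ is a supermartingale. Markov's inequality and a union bound give

$$\|v\|_{\bar S}^2\le2\|v\|^2_S+2\log(|\mathcal N|/\delta)\quad\text{for all }v\in\mathcal N.$$

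Rounding a point of $\mathbb B$ to $\mathcal N$ changes each quadratic form by at most $2$.

For condition 4, Lemma 5 and the same supermartingale argument give

$$\sum\|w_t-\theta_i\|_{\Sigma_t}^2\le2\sum[\ell_t(w_t)-\ell_t(\theta_i)]+16\log(1/\delta).$$

By Fact 3, this is at most $d\iota$. ∎

Let $s_*$ be the first level with $\varepsilon_s\le\varepsilon_*/200$, so that $\varepsilon_{s_*}\ge\varepsilon_*/400$. Put $\delta_s=2508\,\varepsilon_s$ for $s<s_*$, and $\delta_s=0$ for $s\ge s_*$.

**Lemma 10.** *Let users $i$ and $c$ have good probes in a phase of level $s$ that ends at round $t$. Suppose that $\mathcal Q_t$ holds and $\mathcal C_i\cap\mathcal C_c\ne\emptyset$. Then $\rho(i,c)\le\delta_s$. If $s\ge s_*$, then $\theta_i=\theta_c$.*

*Proof.* Take $\theta$ in the intersection. Conditions 2 and 3, applied with $v=(\theta-\theta_i)/2$, give

$$\|\theta-\theta_i\|^2_{\bar S}\le12d\iota.\tag{5}$$

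**Case $s\ge s_*$.** Lemma 3 gives $\bar S\succeq n_s\Lambda(\varepsilon_s)I$. By (5) and Lemma 4,

$$\|\theta-\theta_i\|^2\le\frac{12\varepsilon_s^2}{\kappa\Lambda(\varepsilon_s)}\le48\gamma^2\frac{\varepsilon_s}{\varepsilon_*}<\frac{\gamma^2}4 .$$

The same holds for $c$. So $\|\theta_i-\theta_c\|<\gamma$, and the two vectors are equal.

**Case $s<s_*$.** Let $\phi$ be any of $2\theta_i-\theta$, $\theta_i$, $\theta$ and $2\theta-\theta_i$. Then $\|\phi\|\le3$, and (5) gives $\|\phi-\theta_i\|^2_{\bar S}\le48d\iota$. With condition 4, this yields $\sum\|w_t-\phi\|_{\Sigma_t}^2\le98d\iota$. Put $\bar z=\frac1n\sum z_t$. Inequality (3) and $n\ge n_s$ imply

$$0\le V(\phi)-\bar z^\top\phi\le418\,\varepsilon_s.$$

Thus $V$ is nearly linear on these four equally spaced points, and its second differences on them are at most $836\,\varepsilon_s$. The same holds with $c$ in place of $i$.

The function $h(\phi)=V(\phi)-z_c^{*\top}\phi$ is nonnegative, vanishes at $\theta_c$, and has the same second differences as $V$. Therefore

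$$
\begin{aligned}
h(\theta)&\le h(\theta)+h(2\theta_c-\theta)-2h(\theta_c)\le836\,\varepsilon_s,\\
h(\theta_i)-2h(\theta)&\le h(\theta_i)+h(2\theta-\theta_i)-2h(\theta)\le836\,\varepsilon_s .
\end{aligned}
$$

It follows that $\rho(i,c)=h(\theta_i)\le2508\,\varepsilon_s$. ∎

**Proof of Theorem 4.** Within an attempt, write $\rho_i=\rho(i,c(i))$ and $B_s=\{i:\rho_i>\delta_s\}$. The set $B_s$ is fixed before the sample of level $s$ is drawn. If $|B_s|>\iota/f_s$, that sample misses $B_s$ with probability at most $e^{-\iota}$.

Call such a miss, a completed probe that is not good, or a violation of some $\mathcal Q_t$ a *failure*. A failure occurs with probability $O(1/T)$. Phases that start after a failure therefore contribute $O(1)$ expected regret.

A complete phase of level $s$ has at least $4^s$ rounds, so only $O(\iota)$ levels and $O(\iota^2)$ phases occur. It suffices to bound the expected regret of one phase that starts before any failure. In such a phase $\hat m\le m$, since leaders have disjoint sets containing their true vectors.

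**Clustering phases.** By Lemma 10, every user in attempt $s_*$ has the same vector as its leader. Their sets then intersect in every audit, and no further attempt begins. So a clustering phase has level $b\le s_*$. By Lemma 8, it costs $O(u\kappa d\iota/\varepsilon_*)$.

**Probes in an audit of level $s$.** The sampled users cost

$$O(uf_s\kappa d\iota/\varepsilon_s)=O(\iota\sqrt{\kappa dT})$$

in expectation. The preceding phase was completed, so $2un_{s-1}\le T$. Hence $\kappa d\iota/\varepsilon_s=O(\sqrt{\kappa d\iota T/u})$. Since $m\le u$, the leaders cost $O(\sqrt{\kappa dmT\iota})$.

**Shared learners in that audit.** Let $T'\le\min\{T,2un_s\}$ be the length of the phase. By Lemma 8, or trivially if their accuracy is $1$, the shared learners cost

$$O(\sqrt{\kappa dmT\iota})+\frac{T'}u\sum_i\rho_i .$$

Lemma 10, applied to the clustering phase, gives $\rho_i\le\delta_b$ for every $i$. The audits of levels $j=b+1,\dots,s-1$ were passed. By Lemma 10 their samples missed $B_j$, so $|B_j|\le\iota/f_j$.

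If $\rho_i>\delta_{s-1}$, let $j$ be the first level above $b$ with $i\in B_j$. Then $j\le s-1$ and $\rho_i\le\delta_{j-1}$. Consequently,

$$\sum_i\rho_i\le u\delta_{s-1}+\sum_{j=b+1}^{s-1}\frac{\delta_{j-1}\iota}{f_j}\le u\delta_{s-1}+O\big(u\iota^2\sqrt{\kappa d/T}\big).$$

After multiplication by $T'/u$, the second term is $O(\iota^2\sqrt{\kappa dT})$. The first becomes $T'\delta_{s-1}$. This vanishes for $s>s_*$, and is at most $2un_s\delta_{s-1}=O(u\kappa d\iota/\varepsilon_*)$ for $s\le s_*$.

Every phase thus costs $\widetilde O(\sqrt{\kappa dmT}+ud\kappa/\varepsilon_*)$. Lemma 4 completes the proof. ∎

## E Technical Inequalities

**Fact 1 (Kiefer and Wolfowitz, 1960; Khachiyan, 1996).** Let $y_1,\dots,y_K$ span a space of dimension at most $\kappa$. One can compute in polynomial time a distribution $\pi$ on $[K]$ such that $(y_b^\top v)^2\le2\kappa\sum_a\pi_a(y_a^\top v)^2$ for all $b$ and $v$.

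**Fact 2 (Li et al., 2001; Har-Peled and Sharir, 2011).** There is an absolute constant $C$ with the following property. Let $\mathcal H$ have VC dimension $D$, let $p\le1/4$, and let $n\ge C(D\log(1/p)+\log(1/\delta))/p$. With probability at least $1-\delta$, the empirical distribution of $n$ independent draws from $P$ satisfies

$$|\hat P_n(H)-P(H)|\le\tfrac12\max\{P(H),p\}\quad\text{for all }H\in\mathcal H.$$

The open and closed half-spaces of $\mathbb R^d$, including $\emptyset$ and $\mathbb R^d$, have $D=d+1$.

**Fact 3 (Hazan et al., 2007).** For any sequence of at most $T$ losses $\ell_t(w)=(r_t-x_t^\top w)^2$ with $x_t\in\mathbb B$ and $|r_t|\le1$, Online Newton Step chooses $w_t\in\mathbb B$ from the earlier losses so that

$$\sum_t\ell_t(w_t)-\min_{w\in\mathbb B}\sum_t\ell_t(w)=O(d\log(2T)).$$

**Fact 4 (Abbasi-Yadkori et al., 2011, Theorem 2).** Let $r_t=x_t^\top\theta+\eta_t$ for at most $T$ adaptively chosen $x_t\in\mathbb B$, where $\theta\in\mathbb B$ and $\eta_t$ is conditionally $1$-sub-Gaussian. With $S$ and $\hat\theta$ as in Section 3.4, with probability at least $1-\delta$,

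$$\|\hat\theta-\theta\|_{I+S}\le1+\sqrt{2\log(1/\delta)+d\log(1+T/d)} .$$
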